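\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Maximum Conditional Entropy Minimax Theorem for Deterministic Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best cross-entropy loss that a robust classifier can guarantee equals a maximum conditional entropy. This minimax theorem needs a randomized attacker, and fails for the deterministic attacks of the usual robust learning game. We extend it to deterministic attacks, and to attacks with limited randomness, with additive errors that do not depend on the number of data points. For uniformly weighted data with $m$ labels, the worst-case error is $\log\log m\pm O(1)$. For arbitrary data in $\R^d$ under an expected distortion constraint, the worst case over all norms is $\log d+\log\log d\pm O(1)$. For perturbations in an $\ell_p$ ball, it is $(1+o(1))\log d$ when $1<p<\infty$, but $d\log2-O(\log d)$ when $p=\infty$.
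\end{abstract}

\section{Introduction}

Small input perturbations can defeat an accurate classifier~\cite{szegedy}. The standard response, due to~\cite{madry}, is to train against the worst perturbation of each input. For the cross-entropy loss and unrestricted decision rules $q$, this is the problem
\begin{align}\label{eq:madry}
\min_q\E\Big[\max_{z:\,\rho(X,z)\le\epsilon}-\log q(Y|z)\Big].
\end{align}
Wang, Aeron, Rakin, Koike-Akino, and Moulin~\cite{wang} showed, for finite alphabets and any closed, convex set $\mc D$ of perturbation channels $P_{Z|X,Y}$, that
\begin{align}\label{eq:wang}
\min_q\max_{\mc D}\E[-\log q(Y|Z)]=\max_{\mc D}H(Y|Z)=:h^*.
\end{align}
Thus one attack, fixed in advance, forces the optimal robust loss on every classifier. That attack is also an optimal privacy mechanism in the sense of~\cite{calmon}.

The attacks in~\eqref{eq:madry} are maps $Z=g(X,Y)$, and these do not form a convex set. An example in~\cite{wang} shows that the loss $h_1$ forced by the best such map can be smaller than $h^*$, but no bound on the difference is given. We show that~\eqref{eq:wang} holds for deterministic attacks up to the following worst-case errors.
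\begin{center}\small
\begin{tabular}{ll}
\hline
Setting & Largest $h^*-h_1$\\
\hline
Uniform weights, $m$ labels & $\log\log m\pm O(1)$\\
$\R^d$, expected distortion, worst norm & $\log(d\log d)\pm O(1)$\\
$\R^d$, $\ell_p$ ball, $1<p<\infty$ & $(1+o(1))\log d$\\
$\R^d$, $\ell_\infty$ ball & $d\log2-O(\log d)$\\
$\R^d$, $\ell_p$ ball, $p<\infty$, $Y=X$ & $\log d\pm O(1)$\\
\hline
\end{tabular}
\end{center}
The first row allows any distortion function, and the next three allow any weights and any number of labels. Theorems~\ref{thm:main}--\ref{thm:rd} prove these results for the larger class of attacks that send each input to at most $K$ points. The error in Theorem~\ref{thm:main} vanishes as $K\to\infty$, so it has~\eqref{eq:wang} as its limit.

Minimax theorems of this kind go back to~\cite{grunwald,farnia}. Later work has reached continuous features and other losses, for two classes~\cite{pydi,frank} and for many~\cite{gjk,gg}. These results allow the attacker to randomize. Deterministic optimal attacks are obtained in~\cite{pydi,frank} for two classes with Lebesgue densities, an assumption that excludes every finite data set.

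The closest quantitative result that we know is the strong functional representation lemma~\cite{sfrl}, whose optimal constant was recently found in~\cite{li26}. It bounds the gap for~\eqref{eq:madry} by $\log(1+I(X,Y;Z))+O(1)$, where $Z$ is an optimal attack. For $Y=X$, such a bound is due to~\cite{posner}. However, this mutual information is not bounded in terms of $m$ or $d$. Appendix, Section~\ref{sec:diff} describes what we borrow from this line of work.

\textbf{Notation:} Logarithms are natural. We write $W=(X,Y)$, and assume throughout that its distribution $\mu$ has finite support. The points of the support are called atoms. The letter $C$ denotes absolute constants, and $C_p$ denotes constants that depend only on $p$.

\section{Robust Learning against Sparse Attacks}

An \emph{attack} is a channel $P_{Z|W}$, so it sees the label but does not change it. For a distortion function $\rho:\mc X\times\mc Z\to[0,\infty)$, the maximum and expected distortion constraints are
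\begin{align*}
\mc D^*_{\rho,\epsilon}&:=\{P_{Z|W}:\Pr[\rho(X,Z)\le\epsilon]=1\},\\
\mc D_{\rho,\epsilon}&:=\{P_{Z|W}:\E[\rho(X,Z)]\le\epsilon\}.
\end{align*}
The minimax value for the first is~\eqref{eq:madry}, and the second describes a Wasserstein ball. Constraint sets are always assumed nonempty. We use the following known result to identify the minimax value.

\begin{lemma}[{randomized minimax theorem~\cite[Thm.~1]{wang}}]\label{lem:wang}
For finite alphabets and any closed, convex set $\mc D$ of attacks, \eqref{eq:wang} holds, with all extrema attained.
\end{lemma}

\subsection{Limiting the Randomness of the Attacker}

Call an attack \emph{$K$-sparse} if each atom has at most $K$ possible outputs. The $1$-sparse attacks are the deterministic ones. Since the best reply to a known attack is its posterior, the maximin value over the $K$-sparse attacks $\mc D_K\subset\mc D$ is
\begin{align*}
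h_K:=\sup_{\mc D_K}\min_q\E[-\log q(Y|Z)]=\sup_{\mc D_K}H(Y|Z)\le h^*.
\end{align*}
Our bounds depend on $K$ through
\begin{align*}
\kappa:=\textstyle\sum_{n=1}^K 1/n,\qquad \max\{1,\log K\}\le\kappa\le1+\log K.
\end{align*}

\subsection{Perturbations in Normed Spaces}\label{sec:normed}

When $X\in\R^d$, we allow $Z$ to be any point of $\R^d$. The constraint is either $\|X-Z\|\le1$ or $\E\|X-Z\|^r\le1$ with $r\ge1$, since any positive budget can be scaled to one. We define $h^*$ as the supremum of $H(Y|Z)$ over feasible attacks with finitely many outputs.

This is still the value of the game against all attacks. Under the first constraint, partition $\R^d$ according to the set of atoms within distance one, and let $Q$ pick a representative of each cell. Under the second, take a finite-valued $Q$ with $\|x-Q(z)\|\le\|x-z\|+\delta$ for all $z$ and all data points $x$. Apply Lemma~\ref{lem:wang} on the range of $Q$, and use the rule $q(y|Q(z))$. In the second case the budget grows to $(1+\delta)^r$. We may let $\delta\to0$, because $h^*$ is concave, hence continuous, in a positive budget.

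\section{Privacy Mechanisms with Public Randomness}

In the privacy interpretation, $Z$ is a data release that should hide $Y$. Suppose that the mechanism is selected by a variable $U$, independent of $W$, which is then published. The privacy lost by publishing it is
\begin{align}\label{eq:loss}
H(Y|Z)-H(Y|Z,U)=I(Y;U|Z)\le I(W;U|Z).
\end{align}

\subsection{Sparse Representation of a Channel}

We control this loss with the increasing function
\begin{align*}
F(x):=\min\big\{\sqrt{8x},\ 1+\log(1+2x)\big\}.
\end{align*}

\begin{lemma}[sparse representation]\label{lem:rep}
Let $P=P_{Z|W}$ have finitely many outputs, let $a$ be any real function, and put
\begin{align*}
A:=\E\,|\log P(Z|W)-a(Z)|.
\end{align*}
There are a finite-valued $U$, independent of $W$, and $K$-sparse channels $P_u$ with $\E[P_U]=P$, such that drawing $Z$ from $P_U$ gives $I(W;U|Z)\le F((A+2)/\kappa)$.
\end{lemma}

\subsection{Removing the Public Randomness}

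\begin{lemma}\label{lem:remove}
Let $U$ be finite-valued and independent of $W$, and let $Z$ be drawn from $K$-sparse channels $P_U$ with $\E[P_U]\in\mc D$. If $\mc D=\mc D^*_{\rho,\epsilon}$, then $h_K\ge H(Y|Z,U)$. If $\mc D=\mc D_{\rho,\epsilon}$, then $h_K\ge H(Y|Z,U)-2$.
\end{lemma}

Both lemmas are proved in Appendix, Section~\ref{sec:lemmas}. Together with~\eqref{eq:loss}, they show that under either distortion constraint, every feasible attack with finitely many outputs satisfies
\begin{align}\label{eq:tool}
h_K\ge H(Y|Z)-\log(1+A/\kappa)-5.
\end{align}
The choice $a=0$ gives $A=H(Z|W)$. An optimal attack can have arbitrarily large $A$, so our main task is to reduce $A$ while nearly preserving $H(Y|Z)$.

\section{Main Results -- Duality between Robust Learning and Sparse Attacks}

We measure the unevenness of the data weights by
\begin{align*}
\sigma:=\min_{c\in\R}\E\,|\log\mu(W)-c|.
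\end{align*}
It is zero for the empirical distribution of distinct labeled samples, and is always at most $H(W)$.

\begin{theorem}\label{thm:main}
Let the alphabets be finite, let $\mc D$ be a closed, convex set of attacks, let $K\ge1$, and put
\begin{align*}
\Delta:=F\big((h^*+\sigma+2)/\kappa\big).
\end{align*}
(a) There are $U$, independent of $W$, and $K$-sparse attacks $P_U$ with $\E[P_U]\in\mc D$, under which
\begin{align*}
&\min_q\E[-\log q(Y|Z,U)]\\
&\qquad\ge\min_q\max_{\mc D}\E[-\log q(Y|Z)]-\Delta.
\end{align*}
(b) If $\mc D=\mc D^*_{\rho,\epsilon}$, then $h^*-h_K\le\Delta$. If $\mc D=\mc D_{\rho,\epsilon}$, then $h^*-h_K\le\Delta+2$.

\noindent(c) For every $m\ge2$ and either type of constraint, there is an instance with $|\mc Y|\le m$ and $\sigma=0$ in which, for all $K$,
\begin{align*}
h^*-h_K\ge\log\big((\log m)/\kappa\big)-8.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix, Section~\ref{sec:main}.
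\end{proof}

Since $h^*\le\log m$, the worst-case gap for uniform weights is $\log(1+(\log m)/\kappa)\pm C$, for all $m$ and $K$ at once. Intuitively, a randomized attack can mix atoms in any proportions by splitting them. A sparse attack can only combine atoms that are split to a comparable degree. It therefore reveals the scale of the splitting, and the gap is the logarithm of the number of scales.

\subsection{Generalization to Arbitrary Weights}

In a normed space, the number of relevant scales can be limited by geometry instead of by $m$ and $\sigma$.

\begin{theorem}\label{thm:expected}
Consider the constraint $\E\|X-Z\|^r\le1$ on $\R^d$, with $r\ge1$. For every norm, every $\mu$, and every $K$,
\begin{align*}
h^*-h_K\le\log\Big(1+\frac{d\log(2rd)}{\kappa}\Big)+C.
\end{align*}
For the $\ell_\infty$ norm and every $d$, there is a $\mu$ such that, for all $r$ and $K$,
\begin{align*}
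h^*-h_K\ge\log\Big(1+\frac{d\log(2d)}{\kappa}\Big)-C.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix, Section~\ref{sec:expected}.
\end{proof}

Under a maximum distortion constraint, the shape of the ball matters much more. Let $\gamma_p(d,K)$ be the supremum of $h^*-h_K$ over all finite label sets and all $\mu$, under the constraint $\|X-Z\|_p\le1$ on $\R^d$.

\begin{theorem}\label{thm:lp}
For $1<p<\infty$,
\begin{align*}
\gamma_p(d,K)&\le\log\big(1+d\log(2d)/\kappa\big)+C_p,\\
\gamma_p(d,K)&\ge\log(1+d/\kappa)-C_p,
\end{align*}
and the lower bound holds already with $Y=X$. The same is true for $p=1$ after adding $\log d$ to the upper bound. In contrast, for every $K$,
\begin{align*}
\log\binom{d}{\lfloor d/2\rfloor}\le\gamma_\infty(d,K)\le d\log2.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix, Section~\ref{sec:lp}.
\end{proof}

For $K=1$, we leave open the additive term $\log\log d$ when $1<p<\infty$, and a factor of two when $p=1$. Note also that the gap never exceeds $\log|\mc Y|$. The dimension bounds are therefore informative for large label sets, as arise in privacy and compression, while Theorem~\ref{thm:main} is the relevant bound for classification on a sample.

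\section{Implications of the Main Results}

\subsection{How Much Randomness an Attacker Needs}

For uniform weights and a maximum distortion constraint, Theorem~\ref{thm:main} gives $h^*-h_K\le\delta$ as soon as $\log K\ge8(2+\log m)/\delta^2$. For fixed $\delta$, a number of outputs per sample that is polynomial in $m$ is thus enough, whatever the sample size and the distortion function. By part (c), a positive power of $m$ is also necessary.

Some condition on the weights or the geometry is needed. At the end of Appendix, Section~\ref{sec:main}, we give uneven weights for which $h^*=\log m$ and $h_1\le6$.

\subsection{Deterministic Quantizers and Rate-Distortion Theory}

When $Y=X$, the quantity $H(X)-h^*$ is the rate-distortion function $R$, and $H(X)-h_1$ is the least output entropy of a deterministic quantizer that meets the same constraint. In this case we can remove the $\log\log d$ term for every norm.

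\begin{theorem}\label{thm:rd}
For every norm on $\R^d$, either constraint of Section~\ref{sec:normed}, and every $\mu$,
\begin{align*}
h^*-h_K\le\log\Big(1+\frac{10d+H(X|Y)}{\kappa}\Big)+5.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix, Section~\ref{sec:rd}.
\end{proof}

Hence the least quantizer entropy is at most $R+\log(10d+1)+5$, for every finitely supported source at every distortion level. By Theorem~\ref{thm:lp}, this is sharp up to an additive constant for maximum $\ell_p$ distortion with $p<\infty$. For comparison, the excess in Ziv's bound~\cite{ziv}, which is achieved by a source-independent quantizer, is linear in $d$. The excess in~\cite{posner,sfrl} grows as $\log R$.

\begin{thebibliography}{99}
\bibitem{szegedy} C.~Szegedy \emph{et al.}, ``Intriguing properties of neural networks,'' in \emph{ICLR}, 2014.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu, ``Towards deep learning models resistant to adversarial attacks,'' in \emph{ICLR}, 2018.
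\bibitem{wang} Y.~Wang, S.~Aeron, A.~S. Rakin, T.~Koike-Akino, and P.~Moulin, ``Robust machine learning via privacy/rate-distortion theory,'' arXiv:2007.11693, 2020.
\bibitem{calmon} F.~P. Calmon and N.~Fawaz, ``Privacy against statistical inference,'' in \emph{Allerton Conference}, 2012.
\bibitem{grunwald} P.~D. Gr\"unwald and A.~P. Dawid, ``Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.}, vol.~32, 2004.
\bibitem{farnia} F.~Farnia and D.~Tse, ``A minimax approach to supervised learning,'' in \emph{NeurIPS}, 2016.
\bibitem{pydi} M.~S. Pydi and V.~Jog, ``The many faces of adversarial risk,'' in \emph{NeurIPS}, 2021.
\bibitem{frank} N.~S. Frank and J.~Niles-Weed, ``Existence and minimax theorems for adversarial surrogate risks in binary classification,'' arXiv:2206.09098, 2022.
\bibitem{gjk} N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim, ``The multimarginal optimal transport formulation of adversarial multiclass classification,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
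\bibitem{gg} C.~A. Garc\'ia Trillos and N.~Garc\'ia Trillos, ``Lower bounds on adversarial robustness for multiclass classification with general loss functions,'' arXiv:2510.01969, 2025.
\bibitem{sfrl} C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{li26} C.~T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{posner} E.~C. Posner and E.~R. Rodemich, ``Epsilon entropy and data compression,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{ziv} J.~Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{naszodi} M.~Nasz\'odi, ``Fractional illumination of convex bodies,'' \emph{Contrib. Discrete Math.}, vol.~4, 2009.
\bibitem{pml} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
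\bibitem{ppr} Y.~Liu, W.-N. Chen, A.~\"Ozg\"ur, and C.~T. Li, ``Universal exact compression of differentially private mechanisms,'' in \emph{NeurIPS}, 2024.
\bibitem{flamich} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{braverman} M.~Braverman and A.~Garg, ``Public vs private coin in bounded-round information,'' in \emph{ICALP}, 2014.
\end{thebibliography}

\section{Proofs of Lemmas~\ref{lem:rep} and~\ref{lem:remove}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For each output $z$, take an independent unit-rate Poisson process on $(0,\infty)$, and let $\Pi$ be the set of all resulting pairs $(z,t)$. An atom $w$ gives the pair $(z,t)$ the score $t/P(z|w)$. By superposition, the finite scores form a unit-rate Poisson process, and their marks $z$ are i.i.d.\ with law $P(\cdot|w)$.

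Let $\Pr[N=n]=1/(n\kappa)$ for $1\le n\le K$, with $W,\Pi,N$ independent. Let $\xi=(Z,T)$ be the pair to which $W$ gives the $N$-th smallest score, and call that score $\Gamma$. Then $Z$ has the required conditional law, $T=P(Z|W)\Gamma$, and given $N$, the variable $\Gamma$ is a sum of $N$ independent standard exponentials. Given $\Pi$, the channel from $W$ to $Z$ is $K$-sparse. Let $U$ be this channel, for which there are finitely many possibilities.

For a positive probability density $\phi$ on $\R$, chosen below, put
\begin{align*}
f(z,t):=P_Z(z)\,\phi(\log t-a(z))/t.
\end{align*}
Then $\E\sum_{\zeta\in\Pi}f(\zeta)=\sum_z\int f(z,t)\,dt=1$. The inequalities of Gibbs and Jensen give
\begin{align*}
H(\xi|\Pi)&\le-\E\log f(\xi)+\E\log\textstyle\sum_{\zeta\in\Pi}f(\zeta)\\
&\le-\E\log f(\xi)\\
&=I(W;Z)+\E\log\Gamma-\E\log\phi(\log T-a(Z)).
\end{align*}
Also, $H(\xi|W,\Pi)=H(N)=\E\log N+\log\kappa$, and $\E\log\Gamma\le\E\log N$. Since $\Pi$ is independent of $W$,
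\begin{align}
I(W;U|Z)&\le I(W;\Pi|Z)=I(W;Z|\Pi)-I(W;Z)\nonumber\\
&\le H(\xi|\Pi)-H(\xi|W,\Pi)-I(W;Z)\nonumber\\
&\le-\log\kappa-\E\log\phi(\log T-a(Z)).\label{eq:phi}
\end{align}

We have $\E|\log(\Gamma/N)|\le2$. Indeed, the positive part has mean at most $\E[\Gamma/N]=1$. The negative part is a convex function of an average of exponentials, so its mean is at most $\int_0^1e^{-t}\log(1/t)\,dt\le1$. Now
\begin{align*}
\log T-a(Z)=\log N+\log\tfrac{\Gamma}{N}+\big(\log P(Z|W)-a(Z)\big),
\end{align*}
so its expected distance from the interval $[0,\kappa]$ is at most $A+2$. For $\beta>0$, choose
\begin{align*}
\phi(s):=\frac{\exp\big(-\operatorname{dist}(s,[0,\kappa])/(\beta\kappa)\big)}{\kappa(1+2\beta)}.
\end{align*}
Then~\eqref{eq:phi} is at most $\log(1+2\beta)+x/\beta$, where $x=(A+2)/\kappa$. The choices $\beta=\sqrt{x/2}$ and $\beta=x$ give the two terms of $F(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remove}]
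Under the maximum distortion constraint, each $P_u$ of positive probability is feasible, and we take the best one.

Under the expected distortion constraint, maximize $H(Y|Z,U)$ over the law of $U$, subject to the budget. This linear program has an optimal solution supported on at most two channels $P_1,P_2$. Let $q_i(y|z)$ be the posterior under $P_i$. Let $L_i(w)$ and $\rho_i(w)$ be the means, under $P_i$ and given $W=w$, of $-\log q_i(Y|Z)$ and $\rho(X,Z)$. Since the posterior of $w$ is at most that of its label,
\begin{align*}
\mu(w)L_i(w)\le\sum_zP_i(z)P_i(w|z)\log\frac1{P_i(w|z)}\le\frac1e.
\end{align*}

Next, maximize $\sum_w\mu(w)[t_wL_1(w)+(1-t_w)L_2(w)]$ over $t_w\in[0,1]$, subject to the same sum with $\rho_i$ in place of $L_i$ being at most $\epsilon$. Constant weights show that the value is at least $H(Y|Z,U)$. An optimal vertex has at most one fractional coordinate. Rounding it toward the smaller distortion keeps feasibility and loses at most $1/e$. We obtain a partition $\mc W_1,\mc W_2$ of the atoms, and a feasible $K$-sparse attack $Z'$ that uses $P_i$ on $\mc W_i$.

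Given $W\in\mc W_i$, the law of $(Y,Z')$ is at most $1/\mu(\mc W_i)$ times the law of $(Y,Z)$ under $P_i$. By the chain rule, the conditional divergence of its posterior from $q_i$ is at most $\log(1/\mu(\mc W_i))$. Hence
\begin{align*}
H(Y|Z')&\ge\textstyle\sum_i\mu(\mc W_i)H(Y|Z',W\in\mc W_i)\\
&\ge\textstyle\sum_i\sum_{w\in\mc W_i}\mu(w)L_i(w)-\log2.
\end{align*}
The total loss is at most $1/e+\log2<2$.
\end{proof}

\section{Two Auxiliary Lemmas}

We use two standard facts repeatedly. A nonnegative integer variable with mean at most $s$ has entropy at most $1+\log(1+s)$. Also, if $Z'$ is a function of $(Z,V)$, then
\begin{align}\label{eq:side}
H(Y|Z')\ge H(Y|Z,V)\ge H(Y|Z)-H(V|Z).
\end{align}

For a norm on $\R^d$ and $0<\delta\le1$, let $Q_\delta$ map each point to a nearest point of a fixed maximal $\delta$-separated set. Thus $\|x-Q_\delta(x)\|\le\delta$.

\begin{lemma}\label{lem:net}
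If $V,V'$ are finite-valued random vectors with $\E\|V-V'\|\le2$, then $H(Q_\delta(V)|V')\le d\log(75/\delta)$.
\end{lemma}
\begin{proof}
Let $M=\lfloor\|V-V'\|\rfloor$, so that $H(M)\le1+\log3$. The point $Q_\delta(V)$ lies within $M+2$ of $V'$. By comparing volumes, this leaves at most $((2M+5)/\delta)^d$ possibilities. Jensen's inequality gives the bound $1+\log3+d\log(9/\delta)$, and $27e<75$.
\end{proof}

The next lemma shows that a sparse attack cannot hide the scale of its input.

\begin{lemma}\label{lem:conv}
Let $G$ be a function of $W$ that is uniform on $J$ consecutive integers, and let $\alpha_j=\alpha2^{-j}$ with $\alpha>0$. Let $\mc R$ be a set of pairs $(w,z)$ such that
\begin{align*}
\Pr[(W,z)\in\mc R\mid G=j]\le\alpha_j\quad\text{for all }z,j.
\end{align*}
Put $\psi(W):=\log(\alpha_G/\mu(W))$. Consider a $K$-sparse attack, and let $\pi:=\Pr[(W,Z)\in\mc R]$. If $\pi=1$, or if $\psi(W)=-\log P_Y(Y)$, then
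\begin{align*}
H(Y|Z)\le\E\psi(W)-\pi\log J+\log(1+\log K)+6.
\end{align*}
\end{lemma}
\begin{proof}
Let $S=\lfloor-\log P(Z|W)\rfloor$, let $B$ be the indicator of $(W,Z)\in\mc R$, and let $V=(Z,S,B)$. Since $\E S\le H(Z|W)\le\log K$,
\begin{align*}
H(Y|Z)\le H(Y|V)+1+\log(1+\log K)+\log2.
\end{align*}
Fix $v=(z,s,1)$ of positive probability, and put $R=e^{-s}/P(v)$ and $t_j=R\alpha_j/J$. Every $w$ with $P(w|v)>0$ satisfies $(w,z)\in\mc R$ and
\begin{align*}
R\mu(w)/e\le P(w|v)\le R\mu(w).
\end{align*}
The upper bound gives $\Pr[G=j|v]\le t_j$. The lower bound gives $-\log P(w|v)\le\psi(w)-\log J+1+\log(1/t_{G(w)})$. Therefore
\begin{align*}
H(W|V=v)\le\E[\psi(W)|v]-\log J+1+\sum_{t_j<1}t_j\log\frac1{t_j}.
\end{align*}
Each interval $[2^{-i-1},2^{-i})$ contains at most one $t_j$, so the sum is at most $\sum_{i\ge0}2^{-i}(i+1)\log2=4\log2$. The same bound holds for $H(Y|V=v)$, since $Y$ is a function of $W$.

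Values $v=(z,s,0)$ occur only if $\pi<1$. Then $\psi(W)=-\log P_Y(Y)$, and Gibbs' inequality gives $H(Y|V=v)\le\E[\psi(W)|v]$. Average over $v$, and note that $2+5\log2<6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
Take an attack in $\mc D$ with $H(Y|Z)=h^*$. We refine its output by listing one candidate atom for each label $y$ with $P(y|Z)>0$. Set $W_Y=W$, and for each other such $y$, draw $W_y$ independently from $P_{W|Z,Y}(\cdot|Z,y)$. Let $\tilde Z=(Z,(W_y)_y)$.

Given $(Z,Y)$, the list has the law $\prod_yP_{W|Z,Y}(\cdot|Z,y)$, which does not depend on $Y$. Given $\tilde Z$, the variables $W$ and $Y$ determine each other. Hence
\begin{align*}
H(W|\tilde Z)=H(Y|\tilde Z)=h^*.
\end{align*}
Let $c$ attain the minimum that defines $\sigma$, and put $a(\tilde z)=\log P(\tilde z)-c$. By Bayes' rule,
\begin{align*}
\log P(\tilde Z|W)-a(\tilde Z)=\log P(W|\tilde Z)-(\log\mu(W)-c),
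\end{align*}
so $A\le h^*+\sigma$. Lemma~\ref{lem:rep}, applied to $P_{\tilde Z|W}$, and~\eqref{eq:loss} give
\begin{align*}
H(Y|Z,U)\ge H(Y|\tilde Z,U)\ge h^*-\Delta.
\end{align*}
Discarding the list leaves $K$-sparse attacks whose average is the original one. Part (a) now follows from Lemma~\ref{lem:wang}, and part (b) from Lemma~\ref{lem:remove}.

For (c), let $J=\lfloor\log_2m\rfloor$ and $\mc X=\mc Z=\{-2,\dots,2\}^J$, with the constraint $\|X-Z\|_\infty\le1$. This is also an expected distortion constraint, with budget zero, for the indicator of a violation. Let $G$ be uniform on $\{1,\dots,J\}$, let $\omega$ be uniform on $\{1,\dots,2^{J-G}\}$ given $G$, and let $b$ be independent and uniform on $\{\pm1\}^J$. Set
\begin{align*}
X=(2b_1,\dots,2b_G,0,\dots,0),\qquad Y=(G,\omega).
\end{align*}
There are $2^J-1$ labels, and each atom has mass $2^{-J}/J$. The attack $Z=b$ is feasible and independent of $Y$, so $h^*=H(Y)$.

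Let $\mc R$ consist of the pairs at distance at most one. Given $G=j$, a point $z$ is compatible with at most one value of $(b_1,\dots,b_j)$. Thus Lemma~\ref{lem:conv} applies with $\alpha_j=2^{-j}$ and $\psi(W)=-\log P_Y(Y)$, and yields
\begin{align*}
h^*-h_K\ge\log J-\log(1+\log K)-6.
\end{align*}
Finally, $J\ge\frac12\log m$ and $1+\log K\le2\kappa$.
\end{proof}

If we delete $\omega$ and take $Y=G$, the last argument is unchanged. It gives an instance with $J$ labels, $h^*=\log J$, and $h_1\le6$.

\section{Proof of Theorem~\ref{thm:expected}}\label{sec:expected}

\begin{proof}[Proof of the upper bound]
Take a feasible attack $Z$ with finitely many outputs. We first save a little of the budget, and then spend it on quantization. Put $\theta=1/(2d)$ and $\delta=\theta/(2r)$. Using an independent coin, let $Z_1=Q_{1/2}(X)$ with probability $\theta$, and $Z_1=Z$ otherwise. Then
\begin{align*}
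(\E\|X-Z_1\|^r)^{1/r}\le(1-\theta/2)^{1/r}\le1-\delta,
\end{align*}
so $Z_2=Q_\delta(Z_1)$ is feasible by Minkowski's inequality. Lemma~\ref{lem:net} gives
\begin{align*}
H(Z_1|Z)&\le\log2+\theta d\log150\le4,\\
H(Z_2|W)&\le d\log(300rd).
\end{align*}
By~\eqref{eq:side}, $H(Y|Z_2)\ge H(Y|Z)-4$. Apply~\eqref{eq:tool} to $Z_2$ with $a=0$, and take the supremum over $Z$.
\end{proof}

\begin{proof}[Proof of the lower bound]
The gap is nonnegative, so it suffices to bound it below by $\log(d\log(2d)/\kappa)-C$ for large $d$. Put
\begin{align*}
k=\lfloor d/33\rfloor,\quad n=16k,\quad L=\lfloor\log_{25}k\rfloor,\quad\eta_t=5^{-t}/4,
\end{align*}
and assume $k\ge25$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-2k}$ of $\{0,1\}^n$. A greedy choice therefore gives a code with $2^k$ words and minimum distance at least $n/4$.

Choose the following independently and uniformly: codewords $s_1,\dots,s_L$, sign vectors $b\in\{\pm1\}^k$ and $\omega\in\{\pm1\}^n$, and integers $l\in\{1,\dots,L\}$ and $\lambda\in\{0,\dots,k-1\}$. Let $c_t=\sum_{i\le t}5^{-i}s_i$. The index $G=kl+\lambda$ is uniform on $J=kL$ consecutive integers. Set $Y=(G,\omega)$ and
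\begin{align*}
X=\big(c_l+(1-\eta_l)\omega,\ \omega,\ (2b_1,\dots,2b_\lambda,0,\dots,0)\big).
\end{align*}
This vector lies in $\R^{33k}$, and we pad it with zeros. Since $\|c_L-c_l\|_\infty\le\eta_l$, the point $(c_L,0,b)$ is within distance one of $X$. It is independent of $Y$, so $h^*=H(Y)$.

Call a possible value of $c_t$ a node of depth $t$. It determines $s_1,\dots,s_t$, so the nodes form a tree. Two distinct nodes of depth $t$ differ by at least $4\eta_t$ in at least $n/4$ coordinates. Say that a node $c$ of depth $t$ is \emph{near} $z$ if $|z_i-c_i|<2\eta_t$ for more than $7n/8$ of the first $n$ coordinates. At most one node of each depth is near $z$.

Let $\mc R$ consist of the pairs $(w,z)$ for which $c_l$ is near $z$ and $\|x-z\|_\infty<2$. Given $z$ and $G=j$, these conditions determine $c_l$ and $b_1,\dots,b_\lambda$. Each label in group $j$ has $2^j$ equally likely atoms. Thus Lemma~\ref{lem:conv} applies with $\alpha_j=2^{-j}$ and $\psi(W)=-\log P_Y(Y)$, and every $K$-sparse attack satisfies
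\begin{align}\label{eq:leak}
I(Y;Z)\ge\pi\log J-\log(2\kappa)-6.
\end{align}

It remains to bound $1-\pi$. Suppose that $\|X-z\|_\infty<1+\eta_L$ but $c_l$ is not near $z$. Let $c$, of depth $t\ge1$, be the first node on the path to $c_l$ that is not near $z$. Its parent is the root or is near $z$, so for a given $z$ there are at most $L2^k$ candidates for $c$. In at least $2k$ coordinates we have $|z_i-c_i|\ge2\eta_t$, while $|X_i-c_i-\omega_i|\le\eta_t$ for all $i\le n$. In those $2k$ coordinates, $\omega_i=\sgn(z_i-c_i)$, since otherwise $|X_i-z_i|\ge1+\eta_t$.

Suppose instead that $\|X-z\|_\infty<1$. Then the second block of $z$ determines $\omega$. In both situations, $\omega$ belongs to a set $\Omega(z)$ whose density in $\{\pm1\}^n$ is at most $L2^{-k}+2^{-n}\le2^{-k/2}$.

Now take a feasible $K$-sparse attack, and let $\beta=\Pr[\omega\in\Omega(Z)]$. Fano's inequality gives $I(Y;Z)\ge(\beta k/2-1)\log2$. We may assume $I(Y;Z)\le\log J$, and then $\beta\le C(\log k)/k$. The distance $D=\|X-Z\|_\infty$ has mean at most one, so
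\begin{align*}
\eta_L\Pr[D\ge1+\eta_L]\le\Pr[D<1]\le\beta.
\end{align*}
Hence $1-\pi\le\beta+\beta/\eta_L\le C(\log k)/\sqrt k$, and $(1-\pi)\log J\le C$. Since $J\ge d\log(2d)/C$, the result follows from~\eqref{eq:leak}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}\label{sec:lp}

\begin{proof}[Upper bound for $p<\infty$]
We use a quantitative form of fractional illumination~\cite{naszodi}. There are a random vector $v$ and a number $\delta\in[(2d)^{-C_p},1/4]$ such that
\begin{align}\label{eq:illum}
\Pr[\|x-v\|_p\le1-\delta]\ge\theta\quad\text{whenever }\|x\|_p\le1,
\end{align}
where $\theta=1/4$ for $p>1$, and $\theta=1/(2d)$ for $p=1$. Our choices will have $\|v\|_p\le1/4$, which settles the case $\|x\|_p<1/2$. We may thus assume that some $|x_i|\ge1/(2d)$.

For $p=1$, take $\delta=1/(4d)$, and let $v$ be uniform on the vectors $\pm\delta e_i$. For $p>1$, let $v$ have independent coordinates uniform on $\pm\tau$. With probability at least $1/4$, the largest term of $\sum_i\sgn(x_i)|x_i|^{p-1}v_i$ is positive and the other terms have a nonnegative sum. The derivative of $|t|^p$ is H\"older continuous on $[-2,2]$ with exponent $\min\{p-1,1\}$. On that event, therefore,
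\begin{align*}
\|x-v\|_p^p\le1-p\tau(2d)^{1-p}+C_pd\,\tau^{\min\{p,2\}}.
\end{align*}
Let $\tau$ be a sufficiently large power of $1/(2d)$, with the exponent depending only on $p$. Then $d\tau\le1/4$, and the right side is at most $1-p\delta\le(1-\delta)^p$ for $\delta=\tau(2d)^{1-p}/2$. This proves~\eqref{eq:illum}.

Take a feasible attack with finitely many outputs, and independent copies $v_1,v_2,\dots$ of $v$. Let $M$ be the first index with $\|X-Z-v_M\|_p\le1-\delta$. Then $\E M\le1/\theta$, and we fix a realization of the sequence for which this remains true. The attack $Z'=Q_\delta(Z+v_M)$ is feasible. By~\eqref{eq:side} and Lemma~\ref{lem:net},
\begin{align*}
H(Y|Z')&\ge H(Y|Z)-1-\log(1/\theta),\\
H(Z'|W)&\le d\log(75/\delta)\le C_pd\log(2d).
\end{align*}
Apply~\eqref{eq:tool} to $Z'$ with $a=0$.
\end{proof}

\begin{proof}[Lower bound for $p<\infty$]
We first find a finitely supported random unit vector $V\in\ell_p^2$ and a number $\lambda_p>0$ such that
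\begin{align}\label{eq:filler}
\E\exp\big(-\lambda(\|V-t\|_p^p-1)\big)\le1
\end{align}
for all $t\in\R^2$ and $0\le\lambda\le\lambda_p$. By Jensen's inequality, it suffices to treat $\lambda=\lambda_p$.

For $p>1$, take $V$ uniform on $\pm e_1$ and $\lambda_p=(p-1)/(p3^p)$. The function $f(s)=\exp(-\lambda_p|s|^p)$ is concave on $[-3,3]$. Hence $f(1-s)+f(1+s)\le2f(1)$ for $|s|\le2$. For $|s|>2$, the same holds because $|1\pm s|\ge1$.

For $p=1$, take $V$ uniform on $\pm e_1,\pm e_2$ and $\lambda_1=1/2$. The left side of~\eqref{eq:filler} equals
\begin{align*}
e^{-\|t\|_1/2}\Big(1+\tfrac14\textstyle\sum_{i=1}^2\big(e^{\min\{|t_i|,1\}}-1\big)\Big),
\end{align*}
which is at most $e^{-\|t\|_1/2}(1+\|t\|_1/2)\le1$.

Put $n=\lfloor d/3\rfloor$ and $J=\lfloor(n/p)\log_2(1+p\lambda_p)\rfloor$. We may assume that $d$ is large enough that $J\ge1$. For $1\le j\le J$, define $r_j=2^{-j/n}$ and $\beta_j=((1-r_j^p)/n)^{1/p}$. Let $\nu$ be the volume of the unit ball of $\ell_p^n$ divided by $(2n)^n$. Let $X'$ be uniform on a grid in $[0,2n]^n$, so fine that every ball of radius $s\le1$ has probability at most $\nu s^n+\nu2^{-J}$. With $G$ uniform on $\{1,\dots,J\}$ and copies $V_i$ of $V$, all independent, set
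\begin{align*}
Y=X=(X',\beta_GV_1,\dots,\beta_GV_n),
\end{align*}
padded with zeros. Note that $X$ determines $G$.

Fix $j$ and $z$, and write the first $3n$ coordinates of $z$ as $(z',\beta_jt_1,\dots,\beta_jt_n)$. Put $\Sigma=\sum_i(\|V_i-t_i\|_p^p-1)$. Given $G=j$, the event $\|X-z\|_p\le1$ requires $\|X'-z'\|_p\le s$, where $s^p=\max\{r_j^p-\beta_j^p\Sigma,0\}\le1$. From $1-x\le e^{-x}$ we get
\begin{align*}
s^n\le2^{-j}e^{-\lambda\Sigma},\qquad\lambda=\frac{n\beta_j^p}{pr_j^p}=\frac{2^{pj/n}-1}{p}\le\lambda_p.
\end{align*}
By~\eqref{eq:filler}, $\E s^n\le2^{-j}$, so the event has probability at most $\alpha_j:=2\nu2^{-j}$. Lemma~\ref{lem:conv}, with $\pi=1$, gives
\begin{align*}
h_K\le\E\psi(W)-\log J+\log(2\kappa)+6.
\end{align*}

On the other hand, let $Z=(Z',0)$, with $Z'$ uniform in the ball of radius $r_G$ about $X'$. This attack is feasible. Comparing it with the uniform law on $[-1,2n+1]^n$ gives
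\begin{align*}
I(X;Z)\le\E\log\frac{(1+1/n)^n}{\nu2^{-G}}\le2-\E\log\alpha_G.
\end{align*}
Passing to finitely many outputs as in Section~\ref{sec:normed} cannot increase this information. Hence $h^*\ge\E\psi(W)-2$, and $h^*-h_K\ge\log(d/\kappa)-C_p$. The claim follows because the gap is also nonnegative.
\end{proof}

\begin{proof}[The case $p=\infty$]
The upper bound uses the argument of~\cite{ziv}. Tile $\R^d$ by half-open cubes of side two, and let $g(X)$ be the center of the cube that contains $X$. This attack is feasible. Given the output $Z$ of any feasible attack, $g(X)$ has at most $2^d$ values. By~\eqref{eq:side}, $H(Y|g(X))\ge H(Y|Z)-d\log2$.

For the lower bound, assume $d\ge2$, and let $\Omega$ be the set of sign vectors with exactly $\lfloor d/2\rfloor$ positive entries. Fix $J$, a number $0<\theta\le1/4$, and an integer $M\ge6K|\Omega|/\theta^2$. Choose independently and uniformly $G\in\{1,\dots,J\}$, $\omega\in\Omega$, and a multiple $T$ of $M^{-J}$ in $[0,1)$. Let $T_j$ be $T$ rounded down to a multiple of $M^{-j}$, and set
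\begin{align*}
X=T_G\mathbf 1+(1-M^{-G})\omega,\qquad Y=(G,\omega).
\end{align*}
The attack $Z=T\mathbf1$ is feasible and independent of $Y$, so $h^*=\log(J|\Omega|)$.

If $G=j$ and $\|X-z\|_\infty\le1$, then
\begin{align*}
\max_{i:\,\omega_i=-1}z_i-M^{-j}\le T_j\le\min_{i:\,\omega_i=1}z_i+M^{-j}.
\end{align*}
The maximum is smaller than the minimum for at most one $\omega\in\Omega$. Call it $\omega(z)$, with an arbitrary choice if there is none. For every other $\omega$, at most three values of $T_j$ are possible.

Take a feasible $K$-sparse attack, and call $(w,z)$ heavy if $P(z|w)\ge\theta/K$. The pair $(W,Z)$ is heavy with probability at least $1-\theta$. For each $z$ that occurs in a heavy pair, let $j(z)$ be the least group index among its heavy pairs. Then
\begin{align*}
P_Z(z)\ge\theta M^{-j(z)}/(KJ|\Omega|).
\end{align*}
The atoms that can reach $z$ and have $\omega\ne\omega(z)$ and $G>j(z)$ have total mass at most $6M^{-j(z)-1}/J\le\theta P_Z(z)$. Hence, with probability at least $1-2\theta$, either $\omega=\omega(Z)$ or $G=j(Z)$. By Fano's inequality, with $H_b$ the binary entropy,
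\begin{align*}
h_K\le\log(J+|\Omega|)+H_b(2\theta)+2\theta\log(J|\Omega|).
\end{align*}
Letting $\theta\to0$ and then $J\to\infty$ gives $\gamma_\infty(d,K)\ge\log|\Omega|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rd}}\label{sec:rd}

\begin{proof}
Take a feasible attack with finitely many outputs, and put $\bar X=Q_1(X)$ and $\bar Z=Q_1(Z)$. Since $\bar X$ is a feasible deterministic attack, we may assume $H(Y|Z)\ge H(Y|\bar X)$. Then $I(Y;Z)\le H(\bar X)$, and
\begin{align*}
I(W;Z|\bar Z)&=I(W;Z)-I(W;\bar Z)\\
&\le H(\bar X)+H(X|Y)-I(\bar X;\bar Z)\\
&=H(\bar X|\bar Z)+H(X|Y).
\end{align*}
Choose $a(Z)=\log P(Z|\bar Z)$, so that
\begin{align*}
\log P(Z|W)-a(Z)=\log P(\bar Z|W)+\iota,
\end{align*}
where $\iota=\log(P(Z|W,\bar Z)/P(Z|\bar Z))$. We have $\E e^{-\iota}\le1$ and $\max\{-\iota,0\}\le e^{-\iota-1}$, so $\E|\iota|\le I(W;Z|\bar Z)+1$. Since $\E\|X-\bar Z\|\le2$, two applications of Lemma~\ref{lem:net} give
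\begin{align*}
A&\le H(\bar Z|X)+H(\bar X|\bar Z)+H(X|Y)+1\\
&\le2d\log75+H(X|Y)+1\le10d+H(X|Y).
\end{align*}
The theorem follows from~\eqref{eq:tool}.
\end{proof}

\section{Differences versus the Strong Functional Representation Lemma}\label{sec:diff}

The lemma of~\cite{sfrl} writes $Z=g(W,U)$, with $U$ independent of $W$ and $I(W;U|Z)\le\log(1+I(W;Z))+C$. For $K=1$, the construction in Lemma~\ref{lem:rep} is their Poisson representation. Points beyond the first in the same ordering are used in~\cite{pml}, and a private random choice among Poisson points is used for differential privacy in~\cite{ppr}. Our analysis adds the dependence on $K$, and replaces $I(W;Z)$ by the quantity $A$. The reduction to two channels in Lemma~\ref{lem:remove} is also from~\cite{sfrl}, where the encoder still randomizes between them.

Lemma~\ref{lem:conv} is a relative of the lower bounds in~\cite[Prop.~1]{sfrl} and~\cite{flamich}. Mixing many scales to force a logarithmic loss is likewise a known idea~\cite{braverman,sfrl,li26}.

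Those bounds are stated in terms of the information carried by a given channel. To obtain bounds in terms of $m$ or $d$, we first change the channel, by listing candidate atoms, saving part of the budget, or shifting its output. Our examples then show that no other feasible attack does substantially better, even when it may use every point of $\R^d$.

\end{document}
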